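# Whiten, Trim, Test: Minimax Rates for Kernel Two-Sample Testing at Every Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel two-sample tests that whiten the mean embedding are minimax optimal in Hellinger separation against smooth alternatives. Against rough alternatives, the optimal rate has remained unknown. We determine it up to constants, in the worst case over bounded kernels, for every source exponent $\theta>0$ and every eigenvalue decay $j^{-\beta}$. The classical rate $n^{-4\theta\beta/(4\theta\beta+1)}$ holds exactly when $\theta\ge\frac12-\frac1{4\beta}$. Two new regimes appear below this threshold, and both are polynomially faster than the best previous guarantee. They are attained by a test that discards observations of high leverage, which lets it regularize far below $1/n$. Above the threshold, we also show that $n^{1+2/(4\theta\beta+1)}$ kernel evaluations are necessary for the optimal rate, and sufficient up to one logarithm.

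## 1 INTRODUCTION

Deciding whether two samples share a distribution is a basic task in statistics and machine learning. Kernel tests address it on arbitrary domains, most often through the Maximum Mean Discrepancy (MMD; Gretton et al., 2012). The MMD gives little weight to directions of small variance. A natural remedy is to whiten the features by a regularized covariance operator (Harchaoui et al., 2007; Balasubramanian et al., 2021).

Hagrass et al. (2024) developed the minimax theory of this approach. Suppose that the covariance eigenvalues decay as $j^{-\beta}$ and that the density ratio satisfies a source condition of order $\theta$. Their test detects a squared Hellinger distance of order $n^{-4\theta\beta/(4\theta\beta+1)}$ when $\theta>\frac12-\frac1{4\beta}$, and they prove a matching lower bound for $\theta\ge\frac12$. For rougher alternatives, their guarantee degrades to $(\log n/n)^{2\theta}$, with no matching lower bound. Assuming bounded eigenfunctions moves the threshold to $\frac1{4\beta}$ and leaves a similar gap below it. The obstacle is that the ideal regularization becomes too small for the empirical covariance to concentrate.

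The cost of optimal testing is a second question. Mukherjee and Sriperumbudur (2025) accelerate the whitened test with random features. Fast tests also exist for MMD or Sobolev separation (Choi and Kim, 2024; Chatalic et al., 2025; Choi et al., 2026). These works give sufficient budgets, but no lower bound valid for all algorithms.

Our contributions are the following.

- We introduce a trimmed whitened test, and bound its power without requiring the empirical covariance to concentrate.
- We derive its separation rate for all $\theta$ and $\beta$ (Table 1), and extend it to an embedding condition that covers bounded eigenfunctions.
- We prove matching lower bounds. In particular, no test attains the classical rate for all kernels when $\theta<\frac12-\frac1{4\beta}$.
- In the smooth regime, we determine up to a logarithm how many kernel evaluations the optimal rate requires, allowing adaptive evaluations.

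*Table 1: Exponent $e$ in the separation rate $n^{-e}$, with no embedding condition.*

| Smoothness | Hagrass et al. (2024), up to logarithms | Minimax exponent (this work) |
|---|---|---|
| $\theta\ge\frac12-\frac1{4\beta}$ | $\frac{4\theta\beta}{4\theta\beta+1}$ | $\frac{4\theta\beta}{4\theta\beta+1}$ |
| $\frac{\beta-1}{2\beta+1}\le\theta\le\frac12-\frac1{4\beta}$ | $2\theta$ | $\frac{(4\beta-1)\theta}{\beta(2\theta+1)}$ |
| $\theta\le\frac{\beta-1}{2\beta+1}$ | $2\theta$ | $\frac{(2\beta+1)\theta}{(2\beta+1)\theta+1}$ |

**Notations.** The kernel $k$ is measurable, with separable reproducing kernel Hilbert space $\mathcal H$. The norm of $L^2(R)$ is $\|\cdot\|_R$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the error level $\alpha$ and on the parameters in Assumptions 2–4.

## 2 BACKGROUND

**Two-sample testing.** We observe $n$ independent draws from each of $P$ and $Q$, and test whether $P=Q$. Let
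$$R=\frac{P+Q}2,\qquad u=\frac{dP}{dR}-1 .$$
Then $|u|\le1$, and $\|u\|_R^2$ is within a factor two of the squared Hellinger distance.

It is convenient to work with labelled pairs. For $i\le n$, draw a fair sign $s_i$. Let $X_i$ be the next unused observation from $P$ if $s_i=1$, and from $Q$ otherwise. The pairs $(X_i,s_i)$ are i.i.d., with $X_i\sim R$ and $\mathbb E[s_i\mid X_i]=u(X_i)$.

**Covariance and integral operators.** Define $J:\mathcal H\to L^2(R)$ by $Jf=f-\mathbb E_Rf$. The integral operator $T=JJ^*$ and the covariance operator $\Sigma=J^*J$ have the same nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Both depend on the unknown $R$. We write $\bar k_x=k(x,\cdot)-\mathbb E_Rk(X,\cdot)$.

For a feature map $\varphi$ with $\|\varphi\|\le1$, set
$$C=\mathbb E_R[\varphi\otimes\varphi],\qquad \mathcal N(\lambda)=\operatorname{Tr}C(C+\lambda)^{-1},\qquad \mathcal N_\infty(\lambda)=\operatorname*{ess\,sup}_x\langle\varphi(x),(C+\lambda)^{-1}\varphi(x)\rangle .$$
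Unless stated otherwise, $\varphi(x)=(k(x,\cdot),1)/\sqrt2\in\mathcal H\oplus\mathbb R$. The constant coordinate takes care of centering.

## 3 TRIMMED WHITENED TEST

Split the labelled pairs into three blocks of size $m=\lfloor n/3\rfloor$.

**Whitening and trimming.** Let $Z_1,\dots,Z_m$ be the points of the first block. For $\lambda>0$, define
$$G=\Big(\sum_{i=1}^m\varphi(Z_i)\otimes\varphi(Z_i)+m\lambda\Big)^{-1},\qquad \ell(x,x')=\langle\varphi(x),G\varphi(x')\rangle .$$
A large leverage $\ell(x,x)$ means that the first block says little about the direction of $\varphi(x)$. We discard such points, by setting
$$w(x)=\mathbf 1\{\ell(x,x)\le1\},\qquad h(x,x')=w(x)w(x')\ell(x,x').$$

**The test.** With $(X_i,s_i)_{i\le m}$ the second block, let
$$U=\frac{\sum_{i\ne j}s_is_jh(X_i,X_j)}{m(m-1)},\qquad V^2=\frac{2\sum_{i\ne j}h(X_i,X_j)^2}{m^2(m-1)^2}.$$
We reject when $U>tV$, where $t=e\,(2+\log(1/\alpha))$.

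**Proposition 1 (Expression and level).** *Let $\mathbf K=(\langle\varphi(Z_i),\varphi(Z_j)\rangle)_{i,j}$ and $\mathbf k_x=(\langle\varphi(Z_i),\varphi(x)\rangle)_i$. Then*
$$m\lambda\,\ell(x,x')=\langle\varphi(x),\varphi(x')\rangle-\mathbf k_x^\top(\mathbf K+m\lambda)^{-1}\mathbf k_{x'} .$$
*If $P=Q$, the test rejects with probability at most $\alpha$.*

**Sketched version.** Run the recursive Nyström sampler of Musco and Musco (2017) on the third block, with regularization $m\lambda$. Let $\Pi$ be the orthogonal projector onto the span of the selected features. The sketched test is the test above with $\Pi\varphi$ in place of $\varphi$.

## 4 THEORETICAL ANALYSIS

We first bound the power in terms of the discarded mass $R(w=0)$, and then control this mass. The resulting rates are followed by the lower bounds.

**Assumption 1 (Bounded kernel).** $k(x,x)\le1$ for all $x$.

**Assumption 2 (Source condition).** $u=T^\theta u_0$ with $\theta>0$ and $\|u_0\|_R\le L$.

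For $\theta<1/2$, the density ratio need not belong to $\mathcal H$, even up to a constant.

**Assumption 3 (Capacity condition).** $\lambda_j\le Aj^{-\beta}$ for all $j$, with $\beta\ge1$.

For $\beta=1$ and $A\ge1$, this follows from Assumption 1.

**Assumption 4 (Embedding property).** For some $\mu\in[1/\beta,1]$ and $B\ge4$, we have $\langle\bar k_x,(\Sigma+\lambda)^{-1}\bar k_x\rangle\le B\lambda^{-\mu}$ for $R$-almost every $x$ and all $\lambda\in(0,1]$.

For $\mu=1$, this also follows from Assumption 1. Uniformly bounded eigenfunctions give $\mu=1/\beta$ with a suitable $B$.

Fix $\alpha\in(0,1/2)$. We say that a test has **separation $\Delta$** if it errs with probability at most $\alpha$ in each of two situations: when $P=Q$, and when Assumptions 1–4 hold with $\|u\|_R^2\ge\Delta$.

**Power of the test.** Our first result applies to any feature map in which $u$ can be roughly approximated.

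**Theorem 1 (Power bound).** *Let $\|\varphi\|\le1$, $m\ge2$, $\delta\in(0,1)$ and $u\neq0$. Suppose that some $f$ and $\tau>0$ satisfy*
$$\|u-\langle f,\varphi\rangle\|_R\le\tfrac12\|u\|_R,\qquad\|f\|^2\le4\|u\|_R^2/\tau,\tag{1}$$
*and that*
$$\|u\|_R^2\ge2^{13}\delta^{-5/2}\,t\Big(1+\frac\lambda\tau\Big)\frac{\sqrt{\mathcal N(\lambda)}}m.\tag{2}$$
*Then the test accepts with probability at most $4\delta+\mathbb P\big(R(w=0)>\|u\|_R^2/4\big)$.*

*Proof sketch.* We bound the mean of $U$ from below using the single direction $f$. Since $|u|\le1$, trimming removes at most $R(w=0)$ from $\|u\|_R^2$. For the variance, $h(X,X')$ is comparable to an off-diagonal entry of a ridge hat matrix, whose second moment follows from exchangeability. See Appendix B. ∎

**Theorem 2 (Discarded mass).** *The following hold.*

1. *For every $\lambda>0$, $\mathbb E\,R(w=0)\le2\mathcal N(\lambda)/m$.*
2. *If $m\lambda\ge1$, then $w\equiv1$.*
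3. *If $\lambda\le\|C\|$ and $m\ge c_0(1+\mathcal N_\infty(\lambda))\log\frac4{\lambda\delta}$, then $R(w=0)=0$ with probability at least $1-\delta$. Here $c_0\ge2$ is universal.*

**Separation rates.** Define
$$\kappa_1=\frac2{4\theta\beta+1},\qquad\kappa_2=\frac1{\beta\mu},\qquad\kappa_3=\frac1{(2\beta+1)\theta+1},$$
and let $\kappa$ be their median. Since $\kappa_3<\kappa_1$, this is $\kappa_2$ clipped to $[\kappa_3,\kappa_1]$, and $\kappa\le1$. Set
$$d_n=n^\kappa,\qquad\Delta_n=\big(d_n^{1/2-\beta}/n\big)^{2\theta/(2\theta+1)}.\tag{3}$$
For $\mu=1$, this is the rate in Table 1. Comparing exponents gives
$$\sqrt{d_n}/n\le\Delta_n\le d_n/n.\tag{4}$$
The left inequality is an equality when $\kappa=\kappa_1$, and then $\Delta_n=d_n^{-2\theta\beta}$. The right one is an equality when $\kappa=\kappa_3$.

**Corollary 1 (Separation rates).** *There is a constant $K$ such that, for all large $n$ and every kernel satisfying Assumption 1, the test with a suitable $\lambda$ has separation $K\Delta_n$. The one exception is the case where $\mu<1$ and $\kappa=\kappa_2$, in which it has separation $K\Delta_{n/\log n}$.*

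*Proof.* Let $\delta=\alpha/16$ and $\tilde n=m/t$. In the exceptional case, take instead $\tilde n=m/(c\log m)$ with $c$ large. Write $d=d_{\tilde n}$ and choose $\lambda\in[d^{-\beta},2d^{-\beta}]$.

Suppose that $\|u\|_R^2\ge K\Delta_{\tilde n}$ with $K\ge1$. Lemma 1 in Appendix A gives $\mathcal N(\lambda)\lesssim d$, and gives (1) with $\tau=(K\Delta_{\tilde n}/16L^2)^{1/(2\theta)}$. By (3) and (4), the right side of (2) is at most a constant times
$$\frac{\sqrt d}{\tilde n}+\frac{d^{1/2-\beta}}{\tilde n\,\Delta_{\tilde n}^{1/(2\theta)}}\le2\Delta_{\tilde n}.$$
Hence (2) holds for large $K$.

It remains to bound the last probability in Theorem 1 by $\delta$. If $\kappa=\kappa_3$, then $\mathcal N(\lambda)/m\lesssim\Delta_{\tilde n}$, so Theorem 2(1) and Markov's inequality suffice for large $K$. Otherwise $\kappa\le\kappa_2$, and $\lambda^{-\mu}\le\tilde n^{\kappa/\kappa_2}\le\tilde n$. For $\mu=1$, Theorem 2(2) applies. For $\mu<1$, Lemma 1 gives $\mathcal N_\infty(\lambda)\lesssim\tilde n^{\kappa/\kappa_2}$, and Theorem 2(3) applies. ∎

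With bounded eigenfunctions and $\theta<\frac1{4\beta}$, the exponent is $\frac{(2\beta+1)\theta}{2\theta+1}$. This improves on the exponent $2\theta\beta$ of Hagrass et al. (2024).

**Remark 1 (Adaptation).** Run the test for each $\lambda=2^{-j}$, $1\le j\le\lceil\log^2n\rceil$, at level $\alpha/\lceil\log^2n\rceil$, and reject if any run rejects. Then $t\asymp\log\log n$ and the same proof applies. This test needs none of $\theta,\beta,\mu$, and it replaces $\Delta_n$ by $\Delta_{n/\log\log n}$.

**Optimality.** The next bound applies to all tests, including those that know the kernel and use the coordinates of the data.

**Theorem 3 (Minimax lower bound).** *Let $k$ be the linear kernel on the unit ball of $\ell^2$. There is $c>0$ such that, for all large $n$, no test has separation $c\Delta_n$.*

*Proof sketch.* In the two rough regimes, we put mass of order $d_n/n$ on a Gaussian cloud of dimension $d_n$. The cloud is flattened along a hidden direction, which carries all of the signal. The sample contains fewer cloud points than there are dimensions, so the direction cannot be located. See Appendix C. ∎

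**Remark 2 (The price of an unknown covariance).** If $R$ were known, we could take $G=(mC+m\lambda)^{-1}$ and $w\equiv1$. The proof of Theorem 1 would then give the classical rate for every $\theta>0$. The two slower regimes are therefore due entirely to not knowing $R$.

**Kernel evaluations.** A *$q$-query test* knows which sample each observation belongs to. It accesses the observations only through at most $q$ values $k(X,X')$, which it may choose adaptively and at random.

**Theorem 4 (Cost of the optimal rate).** *Suppose that $\theta>\frac\mu2-\frac1{4\beta}$, that is, $\kappa_1<\kappa_2$, and let $n$ be large.*

1. *For every kernel satisfying Assumption 1, the sketched test attains separation $O(\Delta_n)$ with $O(nd_n\log n)$ kernel evaluations and $O(nd_n^2\log^2n)$ arithmetic operations.*
2. *For the kernel of Theorem 3 and every $K>0$, there is $c_K>0$ such that any $q$-query test with separation $K\Delta_n$ has $q\ge c_Knd_n$.*

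The proof is in Appendix D.

## 5 CONCLUSION

The minimax rate of kernel two-sample testing has three regimes, and whitening combined with trimming attains all of them. Our lower bounds concern the worst bounded kernel, so particular kernels may allow faster rates. Two questions remain open: whether the logarithm in the exceptional case of Corollary 1 is needed, and how many kernel evaluations the rough regimes require.

## A PRELIMINARY RESULTS

The published results that we use are stated as Facts 1–3 in Appendix E.

*Proof of Proposition 1.* The expression is the Woodbury identity. If $P=Q$, the labels are independent fair signs given all the points. Conditionally on the points, $U$ is thus a polynomial of degree two in these signs, with $\mathbb EU^2=V^2$. Fact 1 and Markov's inequality give $\mathbb P(U>epV)\le e^{-p}$ for $p\ge2$. Take $p=2+\log(1/\alpha)$. ∎

**Lemma 1.** *Under Assumptions 1–4, we have $\|C\|\ge1/2$, and for $\lambda\le1$,*
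$$\mathcal N(\lambda)\lesssim\lambda^{-1/\beta},\qquad\mathcal N_\infty(\lambda)\lesssim\lambda^{-\mu}.$$
*If $\|u\|_R^2\ge\Delta>0$ and $\tau=(\Delta/16L^2)^{1/(2\theta)}$, then some $f$ satisfies (1) with $\frac14$ in place of $\frac12$.*

*Proof.* The constant coordinate gives $\|C\|\ge1/2$. With $\bar\varphi=\mathbb E_R\varphi$, we have $C=(\Sigma/2\oplus0)+\bar\varphi\otimes\bar\varphi$. By interlacing, the $(j+1)$-th eigenvalue of $C$ is at most $\lambda_j$. For $\beta>1$, this yields
$$\mathcal N(\lambda)\le1+\sum_j\min(1,Aj^{-\beta}/\lambda)\lesssim\lambda^{-1/\beta}.$$
For $\beta=1$, use $\mathcal N(\lambda)\le\operatorname{Tr}C/\lambda\le1/\lambda$. Splitting $\varphi=\bar\varphi+(\varphi-\bar\varphi)$ gives $\mathcal N_\infty(\lambda)\le2+2B\lambda^{-\mu}$.

Let $u_\tau$ be the projection of $u$ onto the eigenspaces of $T$ with eigenvalue at least $\tau$. Then $\|u-u_\tau\|_R\le L\tau^\theta\le\|u\|_R/4$. The function $f_0=J^*T^{-1}u_\tau$ satisfies $Jf_0=u_\tau$ and $\|f_0\|^2\le\|u\|_R^2/\tau$. Take $f=\sqrt2(f_0,-\mathbb E_Rf_0)$. Then $\langle f,\varphi\rangle=u_\tau$, and $\|f\|^2\le4\|f_0\|^2$ because $|\mathbb E_Rf_0|\le\|f_0\|$. ∎

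## B POWER BOUND AND DISCARDED MASS

*Proof of Theorem 1.* Condition on the first block, and set
$$\psi=w\,G^{1/2}\varphi,\qquad\nu=\mathbb E_R[u\psi],\qquad M=\|\nu\|^2,\qquad\sigma^2=\mathbb E_{R\otimes R}\,h^2=\|\mathbb E_R[\psi\otimes\psi]\|_{\rm HS}^2.$$
The conditional mean of $U$ is $M$.

**Signal.** By (1) and $|u|\le1$,
$$\langle\nu,G^{-1/2}f\rangle=\mathbb E_R[uw\langle f,\varphi\rangle]\ge\mathbb E_R[u^2w]-\tfrac12\|u\|_R^2\ge\tfrac12\|u\|_R^2-R(w=0).$$
Averaging over the first block and using (1) again,
$$\mathbb E\|G^{-1/2}f\|^2=m\|\langle f,\varphi\rangle\|_R^2+m\lambda\|f\|^2\le4m\|u\|_R^2(1+\lambda/\tau).$$
Lemma 2 below gives $\mathbb E\sigma^2\le16\mathcal N(\lambda)/m^2$. Apply Markov's inequality to these two expectations, and Cauchy–Schwarz to the first display. Outside an event of probability $2\delta+\mathbb P(R(w=0)>\|u\|_R^2/4)$, we obtain
$$M\ge\frac{\delta\|u\|_R^2}{64m(1+\lambda/\tau)},\qquad\sigma\le\frac4m\sqrt{\frac{\mathcal N(\lambda)}\delta}.$$
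With (2), this gives $x:=\sigma/(mM)\le\delta/(32t)$.

**Noise.** We have $\mathbb E_R\langle\psi,\nu\rangle^2\le\sigma M$. The variance formula for U-statistics therefore gives, conditionally on the first block,
$$\operatorname{Var}U\le\frac{4\sigma M}m+\frac{4\sigma^2}{m^2},\qquad\mathbb EV^2\le\frac{4\sigma^2}{m^2}.$$
Hence $\mathbb P(U\le M/2)\le16x+16x^2\le\delta$ and $\mathbb P(tV>M/2)\le16t^2x^2\le\delta$. Outside these two events, the test rejects. ∎

*Proof of Theorem 2.* Part 1 follows from Lemma 2, because $\ell/(1+\ell)>1/2$ whenever $\ell>1$. Part 2 follows from $\ell(x,x)\le1/(m\lambda)$. For part 3, on the event of Fact 2 we have $\ell(x,x)\le2\mathcal N_\infty(\lambda)/m\le1$ for almost every $x$. ∎

**Lemma 2 (Adding one or two points).** *Let $X,X'\sim R$ be independent of each other and of the first block. Then*
$$\mathbb E\frac{\ell(X,X)}{1+\ell(X,X)}\le\frac{\mathcal N(\lambda)}m,\qquad\mathbb E\,h(X,X')^2\le\frac{16\mathcal N(\lambda)}{m^2}.$$

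*Proof.* Take $p\ge m$ i.i.d. points with Gram matrix $\mathbf K_p$, and let $H=\mathbf K_p(\mathbf K_p+m\lambda)^{-1}$. The map $y\mapsto y/(y+m\lambda)$ is operator concave. Jensen's inequality, applied to the sum of the $p$ operators $\varphi\otimes\varphi$, gives
$$\mathbb E\operatorname{Tr}H\le\operatorname{Tr}pC(pC+m\lambda)^{-1}\le\frac pm\mathcal N(\lambda).$$
Since $0\preceq H\preceq I$, we also have $\sum_{i\ne j}H_{ij}^2\le\operatorname{Tr}H$. By exchangeability,
$$\mathbb EH_{11}\le\mathcal N(\lambda)/m,\qquad\mathbb EH_{12}^2\le\mathcal N(\lambda)/(m(p-1)).$$

Now let the $p$ points be the first block together with $X$, or with $X$ and $X'$. Let $\Gamma$ be the matrix of values of $\ell$ on the added points. By the Woodbury identity, the corresponding block of $H$ is $I-(I+\Gamma)^{-1}$. With one added point, this proves the first claim. With two, the off-diagonal entry is $\ell(X,X')/\det(I+\Gamma)$. If $w(X)=w(X')=1$, then $\det(I+\Gamma)\le4$, which proves the second claim. ∎

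## C MINIMAX LOWER BOUND

We give the test $N=4n$ labelled pairs. They contain $n$ observations of each label, except with probability at most $2e^{-n/2}$. It is therefore enough to construct a mixture of nulls and a mixture of admissible alternatives whose total variation distance stays below a constant smaller than $1-2\alpha$. Any $R$ and any centered $u$ with $|u|\le1$ define a pair through $dP=(1+u)dR$ and $dQ=(1-u)dR$.

*Proof of Theorem 3.* Write $d=d_n$ and $D=\lceil d\rceil\le n$. Either $\kappa=\kappa_1$ or $\kappa\ge\kappa_2$.

If $\kappa=\kappa_1$, apply Lemma 4 below with $b^2=c\Delta_n$. Since $\Delta_n=d^{-2\theta\beta}$, the alternatives are admissible for small $c$. Since also $\Delta_n=\sqrt d/n$, the divergence is $O(c^2)$. Pinsker's inequality concludes this case. From now on $\kappa\ge\kappa_2$, so that
$$D^\beta\ge D^{\beta\mu}\ge n.\tag{5}$$

**Construction.** We choose small constants $\varepsilon$, $\zeta$ and $\zeta'\le1/2$, in this order, and set
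$$\pi=\frac{\varepsilon^2D}N,\qquad a=\frac{\zeta D^{-\beta}}\pi,\qquad\rho=\frac{\sqrt d}{n\Delta_n},\qquad b^2=\frac{\zeta'n\Delta_n}d.$$
By (4), we have $\rho\le1$ and $b\le1$. Moreover $\rho b^2=\zeta'/\sqrt d\le D^{-1/2}$.

Let $v$ be uniform on the unit sphere of $\mathbb R^D\subset\ell^2$. Under $R_v$, the point $X$ equals $0$ with probability $1-\pi$. Otherwise,
$$X=\sqrt a\,(g+\sqrt\rho\,\omega v),$$
where $g$ is standard Gaussian on $v^\perp$ conditioned on $\|g\|^2\le2D$, and $\omega$ is independent and uniform on $[-1,1]$. The alternative has $u(x)=b\langle x,v\rangle/\sqrt{a\rho}$, which equals $b\omega$ on the cloud. The null has the same $R_v$ and $u=0$.

**Admissibility.** By (5), $\|X\|^2\le3aD\le12\zeta/\varepsilon^2$, which is at most $1$ for small $\zeta$.

The law $R_v$ is centered. Its covariance has one eigenvalue on $v^\perp$, which lies in $[\pi a/2,\pi a]$ for large $D$. Its eigenvalue along $v$ is $\tau_0=\pi a\rho/3$. There are $D$ nonzero eigenvalues, all at most $\zeta D^{-\beta}$, so Assumption 3 holds if $\zeta\le A$.

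Using $y/(y+\lambda)\le(y/\lambda)^\mu$ and (5),
$$\langle X,(\Sigma+\lambda)^{-1}X\rangle\le\frac{7aD}{\pi a+\lambda}\le\frac{7D}\pi\Big(\frac{\pi a}\lambda\Big)^\mu\le\frac{28\zeta^\mu}{\varepsilon^2}\lambda^{-\mu}.$$
This gives Assumption 4 for small $\zeta$.

Finally, $u$ is an eigenfunction of $T$ with eigenvalue $\tau_0$. By (3),
$$\|u\|_R^2=\pi b^2/3\asymp\varepsilon^2\zeta'\Delta_n,\qquad\tau_0\asymp\zeta\,\frac{d^{1/2-\beta}}{n\Delta_n}=\zeta\Delta_n^{1/(2\theta)}.$$
So $\|u\|_R^2\le L^2\tau_0^{2\theta}$ for small $\zeta'$, which is Assumption 2. The separation is a constant multiple of $\Delta_n$.

**Indistinguishability.** We compare both mixtures with a reference law, in which cloud points are $N(0,aI_D)$ and labels are independent of the points.

First remove the conditioning on $\|g\|^2$. The expected number of cloud points is $\varepsilon^2D$, and $\mathbb P(\chi^2_{D-1}>2D)\le2/D$. This step costs at most $2\varepsilon^2$ in total variation.

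Next, the set $I$ of indices of cloud points has the same law in all three models, and $\mathbb P(|I|>\varepsilon D)\le\varepsilon$. Condition on a set $I$ with $|I|\le\varepsilon D$.

Let $\Lambda$ be the density of the uniform law on $[-\sqrt\rho,\sqrt\rho]$ with respect to $N(0,1)$. Given $v$, a labelled cloud point $(\sqrt a\,y,s)$ has likelihood ratio
$$\Lambda(\langle y,v\rangle)\big(1+sb\langle y,v\rangle/\sqrt\rho\big).$$
Take two directions with $\langle v,v'\rangle=r$. Under the reference law, $\langle y,v\rangle$ and $\langle y,v'\rangle$ are standard Gaussians with correlation $r$. The expected product of the two likelihood ratios is thus
$$F(r)=\mathbb E_{\omega,\omega'}\big[(1+b^2\omega\omega')\,\mathcal M_r(\sqrt\rho\,\omega,\sqrt\rho\,\omega')\big],$$
where $\omega,\omega'$ are independent and uniform on $[-1,1]$, and
$$\mathcal M_r(z,z')=\frac1{\sqrt{1-r^2}}\exp\Big(\frac{2rzz'-r^2(z^2+z'^2)}{2(1-r^2)}\Big).$$

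The mixture therefore satisfies $1+\chi^2=\mathbb E\,F(r)^{|I|}$, where $r$ has density proportional to $(1-r^2)^{(D-3)/2}$. Apply Lemma 3, use $\rho b^2\le D^{-1/2}$, and substitute $r=x/\sqrt D$. With both integrals over $|x|<\sqrt D$,
$$1+\chi^2\le\frac{\int e^{\varepsilon|x|}(1-x^2/D)^{(D-3)/2-c_1\varepsilon D}\,dx}{\int(1-x^2/D)^{(D-3)/2}\,dx}.$$
For small $\varepsilon$ and large $D$, both integrands are at most $e^{|x|-x^2/4}$. By dominated convergence, the ratio tends as $D\to\infty$ to $\mathbb E\exp(\varepsilon|Y|+c_1\varepsilon Y^2)$, with $Y\sim N(0,1)$. This limit tends to $1$ as $\varepsilon\to0$.

The same computation covers the null, with $b=0$. For small $\varepsilon$ and large $n$, both mixtures are thus as close to the reference law as we wish. The triangle inequality concludes. ∎

**Lemma 3.** *There is a universal $c_1$ such that $F(r)\le e^{\rho b^2|r|}(1-r^2)^{-c_1}$ for all $|r|<1$ and $\rho,b\in[0,1]$.*

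*Proof.* For $|r|\le1/2$ and $|z|,|z'|\le1$, Taylor's theorem gives $\mathcal M_r(z,z')=1+rzz'+O(r^2)$ uniformly. Hence $F(r)=1+r\rho b^2/9+O(r^2)$, which proves the claim in this range.

For every $r$, the exponent in $\mathcal M_r$ is at most $|r|(z^2+z'^2)/(2(1+|r|))\le1/2$. Thus $F(r)\le2\sqrt e\,(1-r^2)^{-1/2}$. When $|r|>1/2$, we have $1-r^2<3/4$, so increasing $c_1$ absorbs the factor $2\sqrt e$. ∎

**Lemma 4 (Orthogonal atoms).** *There is a constant $c_2>0$ with the following property. Let $D\le N$ and $b^2\le\min(1/4,c_2D^{-2\theta\beta})$. There are a null and a mixture of admissible alternatives with $\|u\|_R^2=b^2$ such that*
$$\mathrm{KL}(\text{null}\,\|\,\text{mixture})\le9b^4N^2/D.$$
*For the information seen by a $q$-query test, this bound may be multiplied by $\sqrt{4q/(ND)}$.*

*Proof.* Let $R$ be uniform on the points $\pm\sqrt a\,e_j$, $j\le D$, where $a=\zeta D^{1-\beta}$ and $\zeta=\min(1,A)$. The null has $u=0$. The alternatives have $u(\pm\sqrt a\,e_j)=\pm bz_j$, with $z$ uniform on $\{\pm1\}^D$.

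All $D$ nonzero eigenvalues equal $\zeta D^{-\beta}$, and $u$ is an eigenfunction. This gives Assumptions 2 and 3, with $c_2=L^2\zeta^{2\theta}$. Assumption 4 follows from $a/(a/D+\lambda)\le D(\zeta D^{-\beta}/\lambda)^\mu\le\lambda^{-\mu}$.

**Revealing coins.** Write $X_i=s_i\xi_i\sqrt a\,e_{j_i}$. The pairs $(j_i,s_i)$ are uniform under both hypotheses. Given these pairs, the coins $\xi_i$ are independent and fair under the null. Given also $z$, they are independent with means $bz_{j_i}$ under the alternative.

Consider an experiment that first discloses all pairs $(j_i,s_i)$ and the randomness of the test, and then reveals coins one at a time. For an unrestricted test, it reveals all coins. For a $q$-query test, it reveals $\xi_i$ when $i$ is first queried with another index of the same class $j_i$. This determines every answer that the test receives. Let $W$ be the number of coins revealed.

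Order the coins of each class by time of revelation, and append the unrevealed ones in index order. Let $S_{j,r}$ be the sum of the first $r$ coins of class $j$, and let $n_j$ be the size of that class. Under the null, $(S_{j,r})_r$ is a simple random walk.

Under the mixture, once $r$ coins of class $j$ have been revealed, the next one has predictive mean $y=b\tanh(S_{j,r}\operatorname{artanh}b)$. It contributes $-\frac12\log(1-y^2)\le y^2\le4b^4S_{j,r}^2$ to the divergence. The chain rule and Cauchy–Schwarz give, with expectations under the null,
$$\mathrm{KL}\le4b^4(\mathbb EW)^{1/2}\Big(\mathbb E\sum_j\sum_{r<n_j}S_{j,r}^4\Big)^{1/2}.$$
A walk of length $r$ has fourth moment at most $3r^2$. The last expectation is thus at most $\sum_j\mathbb En_j^3\le5N^3/D^2$, where we used $N\ge D$. Therefore
$$\mathrm{KL}\le9b^4\frac{N^2}D\sqrt{\frac{\mathbb EW}N}.$$
Since $W\le N$, the first claim follows.

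**Counting revealed coins.** Work under the null and fix $i$. Condition on everything except $j_i$, which remains uniform. Run the test as if $j_i$ matched no other index. Let $p\le D$ be the number of distinct classes with which $i$ is compared in this run.

The true run agrees with this one until $i$ first meets its own class. So $\xi_i$ is revealed with probability $p/D$. The expected number of queries involving $i$ is at least $\sum_{r=0}^{p-1}(1-r/D)\ge p/2$. Each query involves at most two indices, so summing over $i$ gives $\mathbb EW\le4q/D$. ∎

## D KERNEL EVALUATIONS

*Proof of Theorem 4.* **Upper bound.** Keep $\delta,\tilde n,d,\lambda,\tau$ from the proof of Corollary 1. The projector $\Pi$ is independent of the first two blocks, so Proposition 1 still gives the level.

Let $S_0=\sum\varphi\otimes\varphi$, summed over the third block. Since $\kappa<\kappa_2$, Fact 2 applies for large $n$. Together with Fact 3, it gives, with probability at least $1-4\delta$,
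$$C\preceq2S_0/m+\lambda,\qquad\|(I-\Pi)S_0(I-\Pi)\|\le m\lambda.$$
For the element $f$ of Lemma 1, it follows that
$$\|\langle(I-\Pi)f,\varphi\rangle\|_R^2\le3\lambda\|f\|^2\le12\lambda\|u\|_R^2/\tau.$$
Here $\lambda\le2\Delta_{\tilde n}^{1/(2\theta)}$, so $\tau\ge192\lambda$ for large $K$. The right side is then at most $\|u\|_R^2/16$. Hence $\Pi f$ satisfies (1) for the feature map $\Pi\varphi$.

Projection does not increase the eigenvalues of $C$, so it does not increase $\mathcal N(\lambda)$. It does not increase leverages either, because it restricts the supremum in
$$\ell(x,x)=\sup_{f\neq0}\frac{\langle f,\varphi(x)\rangle^2}{\sum_i\langle f,\varphi(Z_i)\rangle^2+m\lambda\|f\|^2}$$
to the range of $\Pi$. The proof of Corollary 1 therefore applies, with a further failure probability of $5\delta$.

By the proof of Lemma 2, the empirical effective dimension in Fact 3 has mean at most $\mathcal N(\lambda)\lesssim d$. Outside one more event of probability $\delta$, the sampler thus returns $p=O(d\log n)$ landmarks within its stated cost. If that cost is exceeded, we stop and accept. The total type II error is at most $10\delta<\alpha$.

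Each projected feature costs $p$ evaluations, and whitening all features costs $O(np^2)$ operations. The statistics $U$ and $V$ are computed within the same cost from $\sum_is_i\psi(X_i)$, $\sum_i\psi(X_i)\otimes\psi(X_i)$ and the norms $\|\psi(X_i)\|$.

**Lower bound.** Apply Lemma 4 with $b^2=K\Delta_n$ and $D=\lfloor cd_n\rfloor$. Since $\Delta_n=d_n^{-2\theta\beta}$, its hypotheses hold for a small $c$ depending on $K$. Since $\Delta_n=\sqrt{d_n}/n$, the divergence is at most $C_K\sqrt{q/(nd_n)}$ for a constant $C_K$. By Pinsker's inequality, separation $K\Delta_n$ requires this quantity to be bounded away from zero. ∎

## E PROBABILISTIC BOUNDS

**Fact 1 (Hypercontractivity; O'Donnell, 2014, Theorem 9.21).** A polynomial $U$ of degree at most two in independent fair signs satisfies $\|U\|_p\le(p-1)\|U\|_2$ for all $p\ge2$.

**Fact 2 (Covariance concentration; Rudi et al., 2015, Proposition 8).** There is a universal $c_0\ge2$ such that the following holds. Let $\|\varphi\|\le1$, and let $S$ be a sum of $m$ independent copies of $\varphi\otimes\varphi$. If $0<\lambda\le\|C\|$ and $m\ge c_0(1+\mathcal N_\infty(\lambda))\log\frac4{\lambda\delta}$, then $m(C+\lambda)\preceq2(S+m\lambda)$ with probability at least $1-\delta$.

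**Fact 3 (Recursive Nyström sampling; Musco and Musco, 2017).** Let $\mathbf K$ be an $m\times m$ Gram matrix, $\eta>0$ and $\delta<1/32$. Set $\hat d=1+\operatorname{Tr}\mathbf K(\mathbf K+\eta)^{-1}$ and $\bar p=\hat d\log(\hat d/\delta)$. With probability at least $1-3\delta$, the sampler selects $O(\bar p)$ points, using $O(m\bar p)$ kernel evaluations and $O(m\bar p^2)$ operations, and the Gram matrix $\widetilde{\mathbf K}$ of the projected features satisfies $\widetilde{\mathbf K}\preceq\mathbf K\preceq\widetilde{\mathbf K}+\eta I$.

## F CONTRIBUTIONS AND PREVIOUS WORKS

The testing model and whitening on a separate block are due to Hagrass et al. (2024). Several other ingredients have precedents.

- For the Dirac kernel, whitening at $\lambda=1/m$ is essentially the flattening of Diakonikolas and Kane (2016). Our middle regime is a kernel counterpart of the large-alphabet regime of closeness testing (Chan et al., 2014).
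- The one-point identity in Lemma 2 is a standard exchangeability argument, used for ridge regression by Mourtada and Rosasco (2022).
- Hidden-direction mixtures and their pairwise correlations are studied by Diakonikolas et al. (2017). Verzelen and Gassiat (2018) show that an unknown covariance can obstruct the estimation of signal strength in linear models.
- Lemma 4 combines the perturbation of Paninski (2008) with block-diagonal kernels, which Cesa-Bianchi et al. (2015) used to bound the evaluations needed for learning. Liu et al. (2019) determine the projection dimension needed for optimal testing in sketched kernel regression. Theorem 4 instead bounds the evaluations of arbitrary adaptive tests.

The new steps are the trimming rule with its two-point variance bound, the flattened construction that matches both rough regimes,, and the lower bound on kernel evaluations for optimal testing.
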